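# Distributed Non-Stochastic Experts with Optimal Regret and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed experts problem of Kanade, Liu and Radunović. A coordinator is connected to $k$ sites, and in each of $T$ rounds one site chooses among $n$ experts and alone observes their payoffs. Against an oblivious adversary, those authors obtained regret $O(\log n\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^\epsilon)$ messages, for $0<\epsilon<1/5$. We obtain the optimal regret $O(\sqrt{T\log n})$ with $O(\sqrt{kT\log n}\,\log^{3/2}T)$ messages. This is tight up to the factor $\log^{3/2}T$: every algorithm that asymptotically beats the no-communication regret $\sqrt{kT\log n}$ needs $\Omega(\sqrt{kT\log n})$ messages. Our upper bound also holds when the coordinator chooses the expert. Finally, we answer their question on adaptive adversaries. The answer depends on whether the adversary can react to messages sent in the current round.

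## 1 Introduction

In the non-stochastic experts problem, a learner picks an expert $a^t\in[n]$ in each round $t=1,\dots,T$ and then sees a payoff vector $p^t\in[0,1]^n$ chosen by an adversary. Its regret is
$$R=\max_{a\in[n]}\sum_{t=1}^T p^t[a]-\sum_{t=1}^T p^t[a^t].$$

Two classical algorithms attain the optimal expected regret $O(\sqrt{T\log n})$. Follow the perturbed leader (FPL) adds a random vector to the cumulative payoffs and picks the largest coordinate [3]. Hedge with rate $\gamma$ samples from the distribution $w^t[a]\propto\exp(\gamma\sum_{s<t}p^s[a])$. On every sequence of $\tau$ payoff vectors it satisfies [2, Theorem 2.2]
$$\sum_{t}\langle w^t,p^t\rangle\ \ge\ \max_a\sum_t p^t[a]-\frac{\ln n}{\gamma}-\frac{\gamma\tau}{8}.\tag{1}$$

Kanade, Liu and Radunović [1] considered a learner spread over $k$ sites, each of which sees only the rounds it serves. Pooling all observations costs $\Theta(T)$ messages, and pooling none multiplies the regret by $\sqrt k$. Their algorithm saves a small power of $k$ on each count, but its communication remains linear in $T$. This leaves the following question.

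> *How many messages does a distributed system need in order to predict as well as a single machine?*

For oblivious adversaries we determine this number up to a polylogarithmic factor in $T$.

## 2 Models and Summary of Results

We use the models of [1]. There are $k\ge2$ sites, each of which can exchange messages only with a coordinator. The parameters $n,T\ge2$ are known. The vector $p^t$ is revealed to a single site $s^t$.

**Goal.** We seek small expected regret and a small expected number of messages on every input.

**Adversaries.** An *oblivious* adversary fixes all pairs $(s^t,p^t)$ in advance. An *adaptive* adversary sees everything that happened in earlier rounds, including the random bits used. We distinguish two kinds of adaptive adversary.

- A *committed* adversary fixes $(s^t,p^t)$ at the start of round $t$.
- A *reactive* adversary fixes $s^t$, sees whether that site exchanges messages before choosing, and then fixes $p^t$ without seeing $a^t$.

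**Communication.** A message carries at most $n$ real numbers and $O(1)$ control bits, and arrives without delay. A broadcast costs $k$ messages. Messages may be sent both before and after the choice in a round. Nodes have private coins. Our algorithms do not use a global clock.

**1. Site Prediction Model.** Here the site $s^t$ is queried and must choose $a^t$. For $T\ge2k^{2.3}$ and $0<\epsilon<1/5$, the main theorem of [1] gives regret $O(\log n\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^\epsilon)$ messages. That paper asks whether $T^{1-\delta}f(k)$ messages can give regret $o(\sqrt{kT})$. Our main result is the following.

**Theorem 1.** *For all $k,n,T$, there is an algorithm in the site prediction model that, against an oblivious adversary, has expected regret $O(\sqrt{T\log n})$ and expected communication $O(\sqrt{kT\log n}\,\log^{3/2}T)$.*

The regret no longer depends on $k$. In the range covered by [1], our communication is $O(T^{0.72}\sqrt{\log n})$, whereas $T/k^\epsilon\ge T^{0.91}$.

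**2. Coordinator Prediction Model.** Here the coordinator chooses $a^t$. The label-efficient forecaster [6] gives regret $O(T\sqrt{\log n/C})$ with $C$ messages, and it was suggested in [1] that this is nearly optimal. Against an oblivious adversary it is not.

**Theorem 2.** *The guarantees of Theorem 1 also hold in the coordinator prediction model.*

**Lower Bound Results.** The oblivious lower bounds of [1] concern restricted classes of algorithms. The next bound covers all algorithms, even those with a global clock, shared randomness and unbounded messages.

**Theorem 3.** *Let $\nu=\lfloor\log_2n\rfloor$, and let $J\ge1$ be an integer with $Jk\nu\le T$. Suppose an algorithm in the site prediction model has expected regret at most $R_0$ and expected communication at most $C$ on every oblivious input. Then*
$$2C+2^JR_0\ \ge\ \tfrac14\sqrt{JkT\nu}.$$

Taking $J=1$, regret at most $\frac1{16}\sqrt{kT\nu}$ requires at least $\frac1{16}\sqrt{kT\nu}$ messages. So the whole drop in regret from $\sqrt{kT\log n}$ to $\sqrt{T\log n}$ takes place within a factor $O(\log^{3/2}T)$ of communication.

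Taking $J=\lfloor\log_4k\rfloor$, for large $k$ and $T\ge Jk\nu$, regret $O(\sqrt{T\log n})$ requires $\Omega(\sqrt{kT\log n\log k})$ messages. So some logarithmic factor in Theorem 1 is unavoidable, although we do not determine the exact one.

It was also left open in [1] whether regret $o(\sqrt{kT})$ is possible with $o(T)$ messages against an adaptive adversary.

**Theorem 4.** *In the site prediction model:*

1. *Against a committed adversary, expected regret $O(\sqrt{T\log n})$ is achievable with expected communication $O(kT^{3/4}\log^{1/4}n)$.*
2. *Let $n=2$ and let $k$ divide $T$. For every algorithm there is a reactive adversary that forces expected communication more than $T/8$ or expected regret at least $\sqrt{kT}/256$.*

The proof is in Appendix A. The adaptive lower bound $(1-o(1))T/k$ of [1, Theorem 3] does not distinguish the two timings. By part 1, it cannot hold for committed adversaries in our model when $T\gg k^8$. For reactive adversaries, part 2 raises it to $\Omega(T)$.

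**Related Work.** We know of no published improvement to the main theorem of [1]. Jia et al. [7] and Woodruff and Zhou [8] study a different problem, in which the coordinator predicts, all sites observe losses in every round, and bits are counted. At the optimal regret rate, their communication is at least linear in $T$.

A stronger baseline comes from algorithms that rarely switch experts. As we observe in Remark 1, the shrinking dartboard algorithm of Geulen, Vöcking and Winkler [4] can be implemented with $O(k\sqrt{T\log n})$ messages. However, near-optimal regret requires $\tilde\Omega(\sqrt T)$ switches [5], so any method that broadcasts every switch pays $\tilde\Omega(k\sqrt T)$. Theorem 1 improves on this by a factor $\sqrt k$, up to logarithms.

Several ingredients come from earlier work.

- Randomly placed phases of full communication that earn negative regret are the central idea of [1].
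- Our counter is a vector variant of the randomized counter of Huang, Yi and Zhang [9].
- Letting the accuracy depend on the distance to a threshold is common in distributed monitoring [10, 11].
- Asi et al. [12] use accumulated gains to pay for a doubling of the learner's scale, in order to limit the number of distinct experts followed. Our epochs rest on a similar principle.

## 3 Site-prediction model

### 3.1 Upper Bounds

Put $H=1+\ln n$ and $L=1+\ln T$. In a *synchronized* round, the site asks the coordinator for an expert, receives one, and reports the payoff vector. This costs three messages. If $T<kHL$, running Hedge with every round synchronized proves Theorem 1. We therefore assume $T\ge kHL$.

**Algorithm Description.** The algorithm MFPL (margin FPL) keeps a perturbation fixed and tracks the payoffs only as accurately as the leader's margin requires. It broadcasts when this margin changes by a constant factor.

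An input can force many broadcasts by making the margin oscillate. But whenever the margin shrinks, the runner-up outperforms the leader, and the algorithm collects part of the difference in expectation. After $N$ phases, these gains pay for a restart with a perturbation twice as large. After $O(\log k)$ restarts, small margins are rare enough that no further restart is needed.

The algorithm runs in epochs $i=0,\dots,I$, with parameters
$$I=\lceil\log_4k\rceil,\qquad \eta_i=2^{-i}\sqrt{H/T},\qquad \theta_i=2^i\cdot12\left\lceil\sqrt{k/L}\right\rceil,\qquad N=\left\lceil\frac{24\sqrt{TH}}{\theta_0}+6L\right\rceil .$$
Within an epoch we drop the index $i$ and use the notation of Table 1. These quantities are defined for all $t_0\le t\le T$, even after the epoch ends. Ties between scores have probability zero.

| Symbol | Definition |
|---|---|
| $t_0$ | Last round before the epoch |
| $Z$ | Perturbation with independent exponential coordinates of mean $1/\eta$ |
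| $S^t$ | Score vector $Z+\sum_{t_0<s\le t}p^s$ |
| $S^t_{(j)}$ | The $j$-th largest coordinate of $S^t$ |
| $\lambda_t$ | The leader, that is, the expert with score $S^t_{(1)}$ |
| $m_t$ | The margin $S^t_{(1)}-S^t_{(2)}$ |
| $M_t$ | $\max(m_t,\theta)$ |
| $x_t[b]$ | The deficit $S^t_{(1)}-S^t[b]$ of expert $b$ |

*Table 1: Notation within an epoch.*

The *counter with chunk length $h$* is started after a round $u$ at which the coordinator knows $S^u$. Each site divides its subsequent payoff vectors into chunks of $h$ and marks an independent uniform position in each chunk. The site's *report* is the exact sum of its completed chunks, plus $h$ times the marked vector of its current chunk if that vector has arrived.

A site sends its report at every marked position and at the end of every chunk. The coordinator's estimate $\hat S^t$ is $S^u$ plus the sum of the current reports. Over $\tau$ rounds the counter uses at most $2\tau/h+k$ messages.

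> **Figure 1: Algorithm MFPL**
>
> At the start of each epoch, the coordinator draws a fresh $Z$. An epoch $i<I$ ends after $N$ completed phases. Epoch $I$ continues until the input ends.
>
> A phase starts after a round $u$ at which the coordinator knows $S^u$. Its *scale* is $d=M_u$. The coordinator broadcasts the instructions for the phase, which is of one of two types.
>
> **Close phase** ($m_u<\theta$). Synchronize every round and play $a^t=\lambda_{t-1}$. The phase ends *up* after the first round with $m_t\ge4\theta$.
>
> **Far phase** ($m_u\ge\theta$). Let $a=\lambda_u$.
> 1. Run the counter with $h=\lceil\min(d,1/\eta)/(60\sqrt{kL})\rceil$. Let $\hat m_t=\hat S^t[a]-\max_{b\ne a}\hat S^t[b]$.
> 2. Toss one coin for the whole phase, with heads probability $\theta/d$. On tails, all sites play $a$. On heads, synchronize every round and run a fresh copy of Hedge with rate $12/d$ on two options: "play $a$" and "play the expert other than $a$ with the highest current score".
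> 3. Whatever the coin shows, stop after the first round with $\hat m_t\le d/2$ (the phase ends *down*) or $\hat m_t\ge5d$ (the phase ends *up*).
>
> When a phase ends, the coordinator polls all sites and learns the exact scores.

The estimate changes only when a message arrives, so the stopping rule needs no clock. We begin the analysis with some properties of the perturbation, proved in Appendix B.

**Lemma 1.** *Condition on the history before an epoch, and fix $t\ge t_0$. Then:*

*(a) $\mathbb E\max_aZ[a]\le H/\eta$, and $\Pr[S^t_{(j)}-S^t_{(j+1)}\le x]\le j\eta x$ for $1\le j<n$ and $x\ge0$.*

*(b) $\mathbb E[\theta/M_t^2]\le2\eta$ and $\mathbb E[1/M_t]\le\eta L$.*

*(c) $\mathbb E\sum_b\exp(-2\eta x_t[b])\le2$.*

Call an estimate in a far phase of scale $d$ *accurate* if
$$|\hat S^t[b]-S^t[b]|\le\frac{d+x_t[b]}{20}\qquad\text{for every }b\in[n].\tag{2}$$
Allowing larger errors for experts with larger deficits avoids an extra factor $\sqrt{\log n}$ in the communication. The next lemma is proved in Appendix C.1.

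**Lemma 2.** *With probability at least $1-1/T$, all estimates used by MFPL are accurate.*

The remainder of this subsection proves Theorem 1. Define the *ideal run* by replacing every inaccurate estimate by the true vector $S^t$. It agrees with the real run with probability at least $1-1/T$. In either run the regret has absolute value at most $T$, and $O(kT)$ messages are sent. So the expected regrets of the two runs differ by $O(1)$, and their expected communication by $O(k)$. It suffices to analyze the ideal run.

**Lemma 3.** *Consider a phase of scale $d$ that covers rounds $u+1,\dots,v$ of the ideal run.*

*(a) In each of its rounds, $M_{t-1}\le6d$. If it is a far phase, then $\lambda_u=\dots=\lambda_v$.*

*(b) If it ends up, then $m_v\ge4d$. If it ends down, then $d/4\le m_v\le2d/3$. In both cases it lasts at least $d/3$ rounds.*

*(c) If an epoch has $K$ completed phases, at least $(K-L)/2$ of them end down.*

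*Proof.* In one round, each order statistic of the scores grows by an amount in $[0,1]$. Hence $|m_t-m_{t-1}|\le1$. For a close phase, (a) and (b) follow at once.

Consider a far phase and a time $t$ at which $a$ is the leader. By (2), for $b\ne a$ the difference $\hat S^t[a]-\hat S^t[b]$ lies between the two numbers $x_t[b]\pm(2d+x_t[b])/20$. Both numbers increase with $x_t[b]$. Minimizing over $b\neq a$ gives
$$19m_t-2d\ \le\ 20\hat m_t\ \le\ 21m_t+2d.\tag{3}$$
If the phase continues after round $t$, then (3) gives $d/3<m_t<6d$. Since $d/3>1$, expert $a$ is then still the leader at time $t+1$. Induction from $m_u=d$ proves (a).

If the phase ends up, (3) gives $m_v\ge98d/21>4d$. If it ends down, (3) gives $m_v\le12d/19<2d/3$. In that case also $m_v\ge m_{v-1}-1>d/3-1\ge d/4$, because $d\ge12$. Either way the margin has moved by at least $d/3$, which proves (b).

For (c), suppose $D$ phases end down. By (b), each multiplies $M$ by at least $1/4$, and every other completed phase multiplies it by at least $4$. Over the epoch, $M$ grows by a factor of at most $1+T$. Thus $4^{K-2D}\le1+T\le4^L$. ∎

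The next lemma shows that every completed phase earns negative regret on average.

**Lemma 4.** *Condition on the history before an epoch, and let $K$ be its number of completed phases. For every fixed expert $a^*$,*
$$\mathbb E\sum_{t\in\text{epoch}}\big(p^t[a^*]-p^t[a^t]\big)\ \le\ \frac H\eta+\frac{\theta L}4+111\,\eta T-\frac{\theta}{12}\,\mathbb E K .$$

*Proof.* Let $y_t$ be the indicator of $m_t\le1$. Let $y'_t$ be the indicator of $S^t_{(2)}-S^t_{(3)}\le1$, with $y'_t=0$ if $n=2$.

*The regret of following the leader.* If $y_{t-1}=0$, the leader does not change in round $t$. So in every round $S^t_{(1)}-S^{t-1}_{(1)}\le p^t[\lambda_{t-1}]+y_{t-1}$. Summing and using $Z\ge0$,
$$\sum_{t\in\text{epoch}}\big(p^t[a^*]-p^t[\lambda_{t-1}]\big)\le\max_aZ[a]+\sum_{t\in\text{epoch}}y_{t-1}.\tag{4}$$

*The gain over the leader.* Condition also on $Z$ and on all marked positions. These determine the scores and all phase boundaries in the epoch. They are independent of the coins in step 2 and of the random bits Hedge uses to sample. Define the *gain* of a phase as the conditional expectation of $\sum(p^t[a^t]-p^t[\lambda_{t-1}])$ over its rounds.

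Take a far phase, completed or not, covering rounds $u+1,\dots,v$, and put $\tau=v-u$. Let $A$ and $B$ be the total payoffs of its first and second options. By Lemma 3(a), the first option is always the leader and the second is always the runner-up. Hence $A=S^v_{(1)}-S^u_{(1)}$.

Since the leader is fixed, the runner-up can change in round $t$ only if $y'_{t-1}=1$. Hence $B\ge S^v_{(2)}-S^u_{(2)}-\sum y'_{t-1}$, and so $B-A\ge m_u-m_v-\sum y'_{t-1}$. By Lemma 3(b),
$$\max(A,B)-A\ \ge\ \frac d3\,\mathbf 1[\text{down}]-\sum_{t\in\text{phase}}y'_{t-1}.$$

On heads, (1) shows that Hedge earns at least $\max(A,B)-d/12-3\tau/(2d)$ in expectation. On tails, the algorithm earns $A$. Heads has probability $\theta/d\le1$, and $1/d^2\le36/M_{t-1}^2$ by Lemma 3(a). The gain is therefore at least
$$\frac\theta3\,\mathbf 1[\text{down}]-\frac\theta{12}-\sum_{t\in\text{phase}}\Big(y'_{t-1}+\frac{54\,\theta}{M_{t-1}^2}\Big).\tag{5}$$
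A close phase has gain zero and never ends down, so (5) bounds its gain too.

The epoch has at most $K+1$ phases. By Lemma 3(c), the first two terms of (5) sum to at least
$$\frac{\theta(K-L)}6-\frac{\theta(K+1)}{12}\ \ge\ \frac{\theta K}{12}-\frac{\theta L}4 .$$

*Combining the bounds.* Subtract the gains from (4), and extend the sum of nonnegative terms to round $T$. The quantity in the lemma is at most
$$\mathbb E\max_aZ[a]+\frac{\theta L}4-\frac{\theta}{12}\mathbb EK+\sum_{t=t_0}^{T-1}\mathbb E\Big[y_t+y'_t+\frac{54\,\theta}{M_t^2}\Big].$$
The range of the sum no longer depends on $Z$. Lemma 1 bounds the first term by $H/\eta$ and each summand by $(1+2+108)\eta$. ∎

**Regret.** The adversary is oblivious, so we may take $a^*$ to be the best expert in hindsight. Put $B_i=H/\eta_i+\theta_iL/4=2^iB_0$. The choice of $N$ gives $\theta_iN/12\ge B_{i+1}$.

Let $\pi_i$ be the probability that epoch $i$ starts, with $\pi_{I+1}=0$. Epoch $i+1$ starts only if epoch $i$ completes $N$ phases. Lemma 4 therefore gives a telescoping sum:
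$$\mathbb ER\ \le\ \sum_{i=0}^I\big(\pi_iB_i-\pi_{i+1}B_{i+1}+111\,\eta_iT\big)\ \le\ B_0+222\sqrt{TH}.$$
Since $kL\le T$, we have $B_0\le\sqrt{TH}+3(\sqrt{kL}+L)=O(\sqrt{TH})$. Thus $\mathbb ER=O(\sqrt{T\log n})$.

**Communication.** Consider a phase of scale $d$ and length $\tau$, under the conditioning used in Lemma 4. Its opening broadcast and closing poll cost $3k$ messages. It is synchronized with probability $\theta/d$, which equals $1$ for a close phase. Its counter, if it has one, satisfies $1/h\le60\sqrt{kL}\,(1/d+\eta)$. Its expected cost is thus at most
$$4k+\big(3\theta+120\sqrt{kL}\big)\frac\tau d+120\sqrt{kL}\,\eta\tau .$$

Let $W$ be the sum of $\tau/d$ over the phases of an epoch. Lemmas 3(a) and 1(b) give
$$\mathbb EW\le6\sum_{t=t_0}^{T-1}\mathbb E[1/M_t]\le6\eta TL.$$
In epochs $i<I$ we have $K\le N$. In epoch $I$, Lemma 3(b) gives $K\le3W$. Also $\eta_i\theta_i=\eta_0\theta_0$ and $\sum_i\eta_iT\le2\sqrt{TH}$. So the total expected communication is
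$$O\Big((I+1)kN+k\eta_ITL+(I+1)\theta_0L\sqrt{TH}+\sqrt{kTH}\,L^{3/2}\Big).$$
Our parameters and the assumption $kL\le T$ give
$$kN=O(\sqrt{kTHL}),\qquad k\eta_IT\le\sqrt{kTH},\qquad\theta_0L=O(\sqrt{kL}+L),\qquad I+1=O(\min(L,\sqrt k)).$$
Every term is therefore $O(\sqrt{kTH}\,L^{3/2})$. This proves Theorem 1. ∎

**Remark 1.** The shrinking dartboard algorithm [4] gives the following simpler protocol. Let $w^t$ be the Hedge distribution with rate $\gamma=\sqrt{H/T}$. All sites play a common expert $a$, initially uniform. After round $t$, the active site requests a refresh with probability $1-e^{-\gamma(1-p^t[a])}\le\gamma$. The coordinator then polls all sites and broadcasts a fresh sample from $w^{t+1}$.

Since $w^t[a]e^{-\gamma(1-p^t[a])}$ is proportional to $w^{t+1}[a]$, induction shows that $a^t$ has law $w^t$. So the expected regret is $O(\sqrt{T\log n})$, and the expected communication is $O(k\sqrt{T\log n})$. This bound is smaller than that of Theorem 1 only when $k=O(\log^3T)$.

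### 3.2 Lower Bounds

The no-communication lower bound of [1, Lemma 3] uses blocks of $k$ rounds, in which every site is queried once and all sites receive the same random payoff vector. We show that on such a block, each message is worth at most one round of payoff.

**Lemma 5.** *Consider a block of $k$ rounds in which the sites are queried in a fixed order, once each. Suppose all these rounds have the same payoff vector $p\in[0,\alpha]^n$, drawn independently of the earlier input, with $\mathbb Ep[a]=\alpha/2$ for every $a$. If the algorithm sends $c$ messages in expectation during the block, its expected payoff in the block is at most $\alpha(k/2+c)$.*

*Proof.* Fix the earlier input and all random bits of the algorithm. Call a site *silent* if it neither sends nor receives a message between the start of the block and its choice. The choice a site makes when silent is now determined and does not depend on $p$. Call it the site's default, and define it arbitrarily if the site cannot be silent.

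Each default earns $\alpha/2$ in expectation. A site that is not silent earns at most $\alpha$ more than its default would. Every message involves exactly one site, so the number of such sites is at most the number of messages. ∎

Applying Lemma 5 at $J$ geometrically increasing payoff scales gives Theorem 3. The details are in Appendix C.2.

## 4 Coordinator-prediction model

*Proof of Theorem 2.* In MFPL, the expert played in each round is chosen by the coordinator, either at the start of the phase or in that round. The counters and stopping rules use only the observed payoff vectors. So the coordinator can make the predictions itself, with the same regret and no additional messages. The same holds for the fully synchronized algorithm used when $T<kHL$. ∎

The $\Omega(T^{1-\epsilon})$ lower bound of [1, Theorem 5] assumes that the coordinator applies FPL with fresh noise of scale $\sqrt T$ to the latest reported totals. MFPL lies outside that class. It keeps its perturbation for a whole epoch, and the perturbation determines how often the sites report.

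## A Adaptive Adversary

*Proof of Theorem 4.*

**Part 1.** Let $w^t$ be the Hedge distribution with rate $\gamma=\sqrt{H/T}$. Put $q=\sqrt\gamma$ and $h=\lfloor1/(2kq)\rfloor$. The claimed communication is $O(kqT)$. If $h=0$, full synchronization meets this bound, so assume $h\ge1$.

Each site notifies the coordinator after every $h$ of its rounds. After $k$ notifications, the coordinator polls all sites, broadcasts the current Hedge distribution $\hat w$, and all counts are reset. Initially $\hat w$ is uniform. Consecutive broadcasts are between $kh$ and $2kh\le1/q$ rounds apart. Hence, coordinatewise,
$$w^t\ge e^{-\gamma/q}\,\hat w\ge(1-q)\,\hat w .$$

With probability $1-q$, a queried site samples from $\hat w$. With probability $q$, it has the coordinator poll all sites and compute $w^t$, and it samples from the distribution $(w^t-(1-q)\hat w)/q$.

A committed adversary fixes $p^t$ before these coins are tossed. So, given the past and $p^t$, the choice $a^t$ has law $w^t$. Inequality (1) holds for every realized sequence, and therefore $\mathbb ER=O(\sqrt{TH})$. The expected communication is $O(T/h+kqT)=O(kqT)$.

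**Part 2.** We adapt the one-dimensional adversary of Chen et al. [13] for learners with few switches. Let $g_t=p^t[1]-p^t[2]$ and $G_t=\sum_{s\le t}g_s$. Let $X_t=1$ if $a^t=1$, and $X_t=-1$ otherwise. Then
$$2R=|G_T|-\sum_tg_tX_t.$$

Put $\Delta=2\sqrt{kT}$. Divide time into blocks of $k$ rounds, and query sites $1,\dots,k$ in order in each block. Let $G$ be the running sum at the start of a block. If $|G|\ge\Delta$, all remaining payoffs are zero. Otherwise condition on the full history, which the adversary knows, and proceed as follows.

Imagine running site $i$ through the block with no incoming messages. Let $Q_i$ be the event that it sends nothing before choosing. Let $z_i$ be the mean of its choice $X$ given $Q_i$, with $z_i=0$ if $\Pr[Q_i]=0$. There are a sign $\sigma\in\{\pm1\}$ and a set $A$ of at least $k/2$ sites such that
$$\sigma z_i\le\sigma G/\Delta\qquad\text{for all }i\in A.$$
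The adversary sets $g_t=\sigma$ if the queried site is in $A$ and is silent in the sense of Lemma 5. Otherwise it sets $g_t=0$. Let $\ell$ be the number of rounds of the block with $g_t\ne0$.

Let $Q_i'$ be the event that the rest of the system, run with site $i$ sending nothing, sends nothing to site $i$ before its choice. Site $i$ is silent exactly on $Q_i\cap Q'_i$, and $Q_i'$ is independent of that site's fresh coins. So the mean of its choice, given that it is silent, is $z_i$. It follows that
$$\mathbb E\sum_{t\in\text{block}}g_tX_t\ \le\ \mathbb E\,\frac{\sigma\ell G}\Delta\ =\ \mathbb E\,\frac{(G+\sigma\ell)^2-G^2-\ell^2}{2\Delta}.$$
Summing over blocks and using $|G_T|\le\Delta+k\le3\Delta/2$,
$$2\,\mathbb ER\ \ge\ \mathbb E\Big[|G_T|-\frac{G_T^2}{2\Delta}+\frac{\sum\ell^2}{2\Delta}\Big]\ \ge\ \mathbb E\Big[\frac{|G_T|}4+\frac{\sum\ell^2}{2\Delta}\Big].$$

Suppose the expected communication is at most $T/8$. With probability at least $1/2$, at most $T/4$ messages are sent. On that event, either $|G_T|\ge\Delta$ or $\sum\ell\ge T/2-T/4$. In the second case, Cauchy–Schwarz over the $T/k$ blocks gives $\sum\ell^2\ge kT/16$. In both cases the last bracket is at least $\sqrt{kT}/64$. The bracket is always nonnegative, so $\mathbb ER\ge\sqrt{kT}/256$. ∎

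## B Follow the Perturbed Leader

*Proof of Lemma 1.* Under the conditioning, $S=S^t$ is $Z$ plus a fixed vector. For a nonempty proper subset $A\subset[n]$ and $x\in\mathbb R$, define the event
$$E_A(x)=\Big\{\min_{a\in A}S[a]>\max_{b\notin A}S[b]+x\Big\}.$$
Adding $y\ge0$ to the coordinates of $Z$ in $A$ maps $E_A(x)$ into $E_A(x+y)$ and multiplies the density by $e^{-|A|\eta y}$. Hence
$$\Pr[E_A(x+y)]\ge e^{-|A|\eta y}\Pr[E_A(x)].\tag{6}$$

(a) The expected maximum of the $n$ exponentials is $\eta^{-1}\sum_{j\le n}1/j\le H/\eta$. For $x\ge0$, the events $E_A(x)$ with $|A|=j$ partition the event $\{S_{(j)}-S_{(j+1)}>x\}$. At $x=0$ this event has probability one. By (6), its probability at $x$ is at least $e^{-j\eta x}\ge1-j\eta x$.

(b) By (a),
$$\mathbb E\frac{\theta}{M_t^2}=\int_\theta^\infty\frac{2\theta}{x^3}\Pr[m_t\le x]\,dx\le2\eta$$
and
$$\mathbb E\frac1{M_t}\le\int_\theta^\infty\frac{\min(1,\eta x)}{x^2}\,dx\le\eta\Big(1+\max\Big(0,\ln\frac1{\eta\theta}\Big)\Big).$$
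The last expression is at most $\eta L$, because $\eta\theta=\eta_0\theta_0\ge T^{-1/2}$.

(c) For $y>0$, the event $\{x_t[b]<y\}$ equals $E_{\{b\}}(-y)$. By (6),
$$\sum_b\Pr[x_t[b]<y]\le e^{\eta y}\sum_b\Pr[E_{\{b\}}(0)]=e^{\eta y}.$$
Therefore
$$\mathbb E\sum_be^{-2\eta x_t[b]}=\int_0^\infty2\eta e^{-2\eta y}\sum_b\Pr[x_t[b]<y]\,dy\le2.\qquad∎$$

## C Site Prediction: Missing Proofs

### C.1 Accuracy of the counter

*Proof of Lemma 2.* Fix an epoch index and rounds $u<t$. Condition on the history through round $u$ and on that epoch's perturbation $Z$. Suppose a far phase of the epoch starts after round $u$. For the analysis, let its counter run until round $t$, even if the phase ends earlier.

Suppose that at time $t$ a site has received vectors $v_1,\dots,v_j$ of its current chunk, where $0\le j<h$. These vectors are fixed by the conditioning, because the adversary is oblivious. If $\xi$ is the marked position, the site's error in coordinate $b$ is
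$$h\,v_\xi[b]\,\mathbf 1[\xi\le j]-\sum_{r\le j}v_r[b].$$
This has mean zero and lies in an interval of length $h$. The errors of different sites are independent.

If $h=1$, all errors vanish. Otherwise $h\le\rho/(30\sqrt{kL})$, where $\rho=\min(d,1/\eta)$. By Hoeffding's inequality, the total error exceeds $z$ in absolute value with probability at most $2\exp(-2z^2/(kh^2))$. So (2) fails for $b$ with probability at most
$$2\exp\Big(-4L\,\frac{(d+x_t[b])^2}{\rho^2}\Big)\ \le\ 2e^{-4L}\,e^{-2\eta x_t[b]},$$
where we used $(d+x_t[b])/\rho\ge1+\eta x_t[b]$.

Sum over $b$, drop the indicator that the phase starts after round $u$, and average over $Z$ given the history before the epoch. By Lemma 1(c), this choice of epoch, $u$ and $t$ produces an inaccurate estimate with probability at most $4e^{-4L}\le T^{-4}$. There are at most $(I+1)T^2\le T^3$ such choices. ∎

### C.2 Lower bound for oblivious adversaries

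*Proof of Theorem 3.* Label the experts by vectors in $\{\pm1\}^\nu$, using every label at least once. Put $b=\lfloor T/(Jk\nu)\rfloor\ge T/(2Jk\nu)$ and $\alpha_j=2^{j-J}$.

We construct $J$ stages. Each stage has $\nu$ segments, and each segment has $b$ blocks as in Lemma 5. For each block in segment $r$ of stage $j$, draw an independent uniform sign. Throughout that block, an expert earns $\alpha_j$ if the $r$-th coordinate of its label equals the sign, and $0$ otherwise.

Let $\mathcal I_j$ be the random input consisting of stages $1,\dots,j$ followed by zero payoffs. Let $C_i$ be the expected number of messages sent during stage $i$. This number is the same for all inputs $\mathcal I_j$ with $j\ge i$, so $\sum_iC_i\le C$.

We measure payoffs on $\mathcal I_j$ against the baseline that earns $\alpha_i/2$ in each round of each stage $i\le j$. By Lemma 5, the algorithm's expected payoff exceeds the baseline by at most $\sum_{i\le j}\alpha_iC_i$.

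Now take an expert whose label agrees with the majority sign in every segment of stage $j$. This choice is independent of the earlier stages, so on those the expert matches the baseline in expectation. For independent uniform signs, Khinchine's inequality states that $\mathbb E|\sigma_1+\dots+\sigma_b|\ge\sqrt{b/2}$ [2, Appendix A]. So on stage $j$ this expert exceeds the baseline by at least $\alpha_jk\nu\sqrt{b/8}$ in expectation. Hence
$$R_0\ \ge\ \alpha_jk\nu\sqrt{b/8}-\sum_{i\le j}\alpha_iC_i\qquad(j=1,\dots,J).$$

Divide by $\alpha_j$ and sum over $j$. We have $\sum_j1/\alpha_j\le2^J$ and $\sum_{j\ge i}\alpha_i/\alpha_j\le2$. Also $R_0\ge0$, by the all-zero input. Therefore
$$2^JR_0+2C\ \ge\ Jk\nu\sqrt{b/8}\ \ge\ \tfrac14\sqrt{JkT\nu}.\qquad∎$$
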